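# PARTIAL UPDATING AND THE COMMUNICATION COMPLEXITY OF EXACT LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $n$ inequalities of a linear program with $d$ variables and $L$-bit integer coefficients are divided among $s$ sites. A coordinator must solve the program exactly, and only communication is counted. Partial updating with an exponentially large threshold gives a randomized protocol that never errs and sends $\tilde O(sd^{5/2}L+d^4L)$ bits in expectation. This reduces the best known cost per site by a factor $\sqrt d$. Conversely, if $d$ exceeds a constant multiple of $\log(dL)$, every bounded-error randomized protocol needs $\tilde\Omega(sd^2L)$ bits. Up to logarithms, this raises the known lower bound per site by a factor $d$, and it is tight when each site holds at most $d$ inequalities. For general instances with many sites a gap of $\sqrt d$ remains.

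**Key words.** linear programming, partial updating, communication complexity, randomized algorithm, information complexity

**AMS(MOS) subject classifications.** 90C05, 68Q11

## 1. Introduction

Karmarkar [12] observed that an interior point method need not renew its whole working matrix at every step. It suffices to correct the rows whose scaling has drifted by more than a factor $\rho$, and this saves a square root of the dimension. The first analyses depended on short steps. Anstreicher [1] removed that restriction for the projective method, and den Hertog, Roos, and Vial [9] removed it for the long-step barrier method. They charged the corrections to the change in a logarithmic function. For arithmetic operations, the cost of linear programming has since been brought down to that of matrix multiplication; see [8] and the recent long-step method of [17].

Much less is known when the resource is communication. Suppose that the inequalities are divided among $s$ sites, each linked to a coordinator. Vempala, Wang, and Woodruff [16] showed that linear *equations* can then be solved with $\tilde O(sd+d^2L)$ bits by a randomized protocol, whereas deterministic protocols need $\tilde\Omega(sd^2L)$ bits. For linear *programming* they obtained the upper bound $\tilde O(sd^3L+d^4L)$ from Clarkson's algorithm [7]; see also [3].

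Ghadiri et al. [10] proved a randomized lower bound of $\tilde\Omega(sdL)$. They also gave a cheaper protocol for approximate solution. Its cost depends on the logarithms of the accuracy and of a condition number, and for exact solution these can be of order $dL$. So the best bounds known to us place the cost per site of exact linear programming between $dL$ and $d^3L$.

We improve both ends, to $d^2L$ and $d^{5/2}L$, up to logarithmic factors.

- Theorem 4.6 gives a zero-error protocol with expected cost $\tilde O(sd^{5/2}L+d^4L)$. It needs no assumption on conditioning, degeneracy, or interior points.
- Theorem 5.3 shows that deciding feasibility with bounded error costs $\tilde\Omega(sd^2L)$ bits, provided that $d\ge 500\lceil\log(4dL)\rceil$. With at most $d$ inequalities per site, it is therefore essentially optimal to send all the data.

We do not determine the exponent between $2$ and $5/2$. Local computation is free throughout, and no claim is made about running time.

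The upper bound carries the idea of [9] to very long steps. Only $O(d\log n)$ trial points are used. Each is described by its slacks in a working basis that all sites know. A basis row is replaced only when a scaled tableau entry exceeds $\rho$, and replacements are charged to a logarithmic potential. The best threshold is about $2^{\sqrt d\,L}$. A safeguard on the objective level limits the loss of potential between steps, and so takes over the role of the Goldstein–Armijo rule in [9].

Several ingredients are borrowed. The reweighting is Clarkson's, and a related use of reweighting with a Helly-type argument appears in [11]. Exchanges that increase a determinant go back to Knuth [13]; see also [4]. Level sets are used as in [14], and a growing update threshold occurs in [2].

For the lower bound we write a set disjointness problem into the digits of a vertex. The right-hand sides of the resulting inequalities depend on the inputs of both parties, so this is not an ordinary reduction. However, the dependence is triangular, which allows the conditioning scheme of [5] to be applied. We combine it with the Hellinger distance method of [6] and the symmetrization idea of [15].

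Section 2 shows how a point of a polytope can be described briefly. The protocol is given in §3 and analyzed in §4. Section 5 contains the lower bounds.

**Notation.** We write $\log$ for the logarithm to base 2. The symbols $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ hide powers of $\log(ndL)$. Entropy and mutual information, in bits, are $H$ and $I$. Here $L$ is the length of one coefficient, whereas in [9] it is the length of the whole input.

## 2. Properties of bases and level sets

The problem to be solved is

$$\text{(P)}\qquad \min\{c^Tx:\ \sigma_i(x):=a_i^Tx-b_i\ge0,\ i=1,\dots,n\},\qquad x\in\mathbb R^d .$$

All data are integers of absolute value at most $2^L$, where $L\ge1$ and $n\ge2$. The inequalities are called *rows*. Each row is held by one of $s$ sites or by the coordinator, who also holds $c$. The parameters $n,d,L$ are common knowledge. The coordinator must produce an optimal solution, or report that (P) is infeasible or unbounded.

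Each site has a private two-way channel to the coordinator. The earlier bits on a channel determine who may speak next on it. What a site sends depends only on its input, these earlier bits, and random bits, which may be shared. The cost is the total number of bits sent.

We use Helly's theorem in the following form: if finitely many convex sets in $\mathbb R^d$ have empty intersection, then so does a subfamily of at most $d+1$ of them.

Put
$$\ell:=L+\lceil\log(2dn)\rceil,\qquad G:=2^{d\ell}.$$
A determinant of order at most $d$ with entries bounded by $2^L$ has absolute value at most $G$. By Cramer's rule, the box $\|x\|_\infty\le G$ contains a feasible point of (P) if there is one, and an optimal point if there is one. Moreover, a feasible (P) is unbounded exactly when the problem with all $b_i=0$ has a negative minimum over the box. Hence two solutions of boxed problems suffice. From now on we add the box to (P), and denote the optimal value by $z^*$, with $z^*=+\infty$ in the infeasible case.

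A *relaxation* is a polytope $R$ defined by the $2d$ box rows and some of the other rows. The coordinates of a vertex of $R$ have a common denominator at most $G$. We shall use three facts:

- A positive slack at a vertex is at least $G^{-1}$.
- Distinct objective values at vertices of relaxations differ by at least $G^{-2}$.
- On the box, every slack is at most $G^2$, and the objective varies by at most $G^2$.

Let $R$ be a nonempty relaxation with minimum $z$, and let $\delta\in\{0\}\cup[G^{-3},G^2]$. The corresponding *level set* is
$$D:=\{x\in R:\ \sigma_0(x):=z+\delta-c^Tx\ge0\}.$$
Its rows are those of $R$ together with the objective row, whose normal is $a_0=-c$. For every row of $D$ define
$$w_i:=\max_{x\in D}\sigma_i(x),\qquad \bar w_i:=\max\{w_i,G^{-9}\}.$$

LEMMA 2.1. *Either $w_i=0$ or $G^{-6}\le w_i\le G^2$.*

*Proof.* Since $w_0=\delta$, only the lower bound for the rows of $R$ needs proof. If $\delta=0$, then $D$ is a face of $R$, and $w_i$ is attained at a vertex of $R$.

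Let $\delta>0$ and $w_i>0$. Some vertex $x'$ of $R$ has $\sigma_i(x')\ge G^{-1}$. If $x$ minimizes the objective over $R$, then $x+G^{-5}(x'-x)$ has objective value at most $z+G^{-3}$. So this point lies in $D$, and its slack is at least $G^{-6}$. □

LEMMA 2.2. *There is a point $\bar x\in D$ with $\sigma_i(\bar x)\ge w_i/(d+1)$ for every row of $D$.*

*Proof.* Consider the convex sets $\{x\in D:\sigma_i(x)\ge w_i/(d+1)\}$. Any $d+1$ or fewer of them contain the average of maximizers of the corresponding slacks. Now apply Helly's theorem. □

A *basis* $B$ is a set of $d$ rows of $D$ with linearly independent normals, which form the matrix $A_B$. For each row $i$ write $a_i=\sum_{j\in B}\alpha_{ij}a_j$. By Cramer's rule, a nonzero $\alpha_{ij}$ has absolute value at least $G^{-1}$.

Fix a threshold $\rho$ with $2^\ell\le\rho\le G$. We call $B$ *good* for $D$ if
$$|\alpha_{ij}|\,\bar w_j\le\rho\,\bar w_i\qquad\text{for all rows } i \text{ of } D\text{ and all } j\in B. \tag{1}$$

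A point is determined by its slacks in a basis. In a good basis, a few leading digits of these slacks are enough, however thin $D$ may be.

LEMMA 2.3. *If $B$ is good for $D$, there is a point $v\in D$ whose slacks $\sigma_j(v)$, $j\in B$, can be written exactly with $O(d\log\rho)$ bits in total.*

*Proof.* We first show that
$$|\alpha_{ij}|\,w_j\le\rho\,w_i. \tag{2}$$
If $w_i>0$, then $\bar w_i=w_i$ and (2) follows from (1). If $w_i=0$, then (1) bounds the left side of (2) by $G^{-8}$. A nonzero left side would be at least $G^{-7}$ by Lemma 2.1, so it vanishes.

Take $\bar x$ from Lemma 2.2 and put $\varepsilon:=1/(d(d+1)\rho)$. For $j\in B$ with $w_j=0$, let $y_j:=0$. For the other $j\in B$, choose the integer $e_j$ with $\varepsilon w_j/2<2^{e_j}\le\varepsilon w_j$, and round $\sigma_j(\bar x)$ down to a multiple $y_j$ of $2^{e_j}$. The integer $y_j2^{-e_j}$ lies in $[0,2/\varepsilon]$, and $|e_j|=O(d\ell)$. Thus $y_j$ takes $O(\log\rho)$ bits.

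Define $v$ by $\sigma_j(v)=y_j$ for $j\in B$. For every row of $D$, (2) gives
$$|\sigma_i(v)-\sigma_i(\bar x)|\le\varepsilon\sum_{j\in B}|\alpha_{ij}|w_j\le\frac{w_i}{d+1}\le\sigma_i(\bar x).$$
Hence $v\in D$. □

If (1) fails for a pair $(i,j)$, we *update* $B$ by replacing row $j$ with row $i$. This multiplies $|\det A_B|$ by $|\alpha_{ij}|$. Therefore each update increases the potential
$$\Phi(B,D):=\log|\det A_B|-\sum_{j\in B}\log\bar w_j \tag{3}$$
by more than $\log\rho$. Since $1\le|\det A_B|\le G$ and $G^{-9}\le\bar w_j\le G^2$, all values of $\Phi$ lie in a fixed interval of length at most $12d^2\ell$.

The last lemma of this section is a form of the classical centerpoint theorem.

LEMMA 2.4. *Given $k$ and a list of more than $(d+1)k$ points, one can find a point in their convex hull that satisfies every linear inequality violated by at most $k$ members of the list.*

*Proof.* Consider the convex hulls of all sublists that omit at most $k$ members. Any $d+1$ of these sublists have a member in common. By Helly's theorem all the hulls have a common point, and this point has the stated property. □

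## 3. The protocol with partial updating

Clarkson's algorithm keeps a weight on each row. It samples rows according to these weights, solves the sampled problem, and doubles the weights of the violated rows. There are $O(d\log n)$ iterations. In each of them a vertex is sent to every site, at a cost of $O(d^2\ell)$ bits. This is the source of the factor $d^3$.

We keep all sampled rows, and we send a point of a level set in place of the optimal vertex. The working basis is retained from one iteration to the next and updated only as far as (1) requires.

The level $\delta$ needs care. If it is too large, the trial points need not expose the rows that determine the optimum. If it is too small, successive level sets may have nothing in common, and the entire basis may have to change each time. We let $\delta$ fall by at most a factor $2^\ell$ per iteration, and we raise it when the minimum $z_t$ of the relaxation jumps:
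$$\delta_t:=\max\left\{2^{-\ell}\delta_{t-1},\ 2^{-\ell}(z_t-z_{t-1}),\ G^{-3}\right\}. \tag{4}$$
A first stage uses this rule to find $z^*$. A second stage, with $\delta=0$, finds an optimal point.

**Protocol with partial updating**

**Input:**
$\rho$ is the update threshold, $2^\ell\le\rho\le G$;
$k:=\lfloor\log(4n)\rfloor$ is the number of violations allowed per row;
$T:=(d+1)k+4d+1$ is the length of a stage;
$M:=\lceil 2T(d\ln(n+1)+\ln(4T))\rceil$ is the sample size.

**begin**
 $R_0:=$ the box; $z_0:=\min_{R_0}c^Tx$; $\delta_0:=G^2$;
 $B:=$ the rows $x_j\ge-G$; give each of the $n$ input rows weight 1;
 **for** $t:=1$ **to** $2T$ **do**
 **begin** (outer step)
  draw $M$ rows independently, with probabilities proportional to the weights;
  add them to $R_{t-1}$ to obtain $R_t$;
  **if** $R_t=\emptyset$ **then** report infeasibility and stop;
  $z_t:=\min_{R_t}c^Tx$;
  **if** $t\le T$ **then** compute $\delta_t$ from (4) **else** $\delta_t:=0$;
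  $D_t:=\{x\in R_t:c^Tx\le z_t+\delta_t\}$;
  **while** $B$ is not good for $D_t$ **do**
  **begin** (inner step)
   update $B$, and send the entering row and its position to all sites;
  **end** (inner step)
  choose $v_t\in D_t$ by Lemma 2.3;
  send $z_t+\delta_t$ and the basic slacks of $v_t$ to all sites;
  each site computes $v_t$, doubles the weights of its violated rows, and reports its total weight;
  **if** the total of all weights exceeds $4n$ **then** abandon this run and start again;
 **end** (outer step)
 output the point that Lemma 2.4 gives for $v_{T+1},\dots,v_{2T}$;
**end.**

The coordinator treats its own rows as those of an additional site. To draw the sample, it draws $M$ sites according to their total weights and tells each site how many rows to return. The sets $R_t$ and $D_t$ are known only to the coordinator.

## 4. Complexity analysis of the protocol

We first show that a run succeeds with probability at least one half, and that every answer is correct. We then bound the number of basis updates and count the bits.

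LEMMA 4.1. *A run is abandoned with probability at most $1/2$.*

*Proof.* There are at most $(n+1)^d$ different sets $V(x):=\{i:\sigma_i(x)<0\}$ of input rows. To see this, choose a representative point for each set and decrease all $b_i$ slightly. The representatives then lie in distinct full-dimensional cells of an arrangement of at most $n$ hyperplanes.

Condition on the weights at the start of an outer step. If $V(x)$ carries more than a fraction $1/(2T)$ of the weight, the sample misses it with probability at most $e^{-M/(2T)}$. By the choice of $M$, the sample meets every such set, except with probability $1/(4T)$.

The point $v_t$ satisfies all sampled rows. So, with probability at least $1/2$, the total weight grows by a factor of at most $1+1/(2T)$ in each of the $2T$ steps. It then stays below $4n$. □

The next lemma shows that the level is seldom too high.

LEMMA 4.2. *At most $4d$ indices $t\in\{1,\dots,T\}$ satisfy $z_t<z^*\le z_t+\delta_t$.*

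*Proof.* We may assume that $z^*$ is finite. Put $\psi_t:=\max\{\delta_t,z^*-z_t\}$, so that $\psi_0=G^2$. Since $0\le z_t-z_{t-1}\le z^*-z_{t-1}$, rule (4) gives
$$\delta_t\le\max\{2^{-\ell}\psi_{t-1},G^{-3}\}.$$
In particular, $\psi_t$ is nonincreasing. At an index of the stated kind, $\psi_t=\delta_t\ge z^*-z_t\ge G^{-2}$, and therefore $\psi_t\le2^{-\ell}\psi_{t-1}$. If there are $j$ such indices, then $G^{-2}\le2^{-j\ell}G^2$, which means that $j\le4d$. □

THEOREM 4.3. *Every answer given by the protocol is correct.*

*Proof.* A report of infeasibility is correct because $R_t$ is a relaxation. As long as a run is not abandoned, every weight is at most $4n$. So each row is violated by at most $k$ trial points.

Suppose that step $T$ is completed with $z_T<z^*$. By Lemma 4.2, more than $(d+1)k$ of the points $v_1,\dots,v_T$ lie in the convex set
$$C:=\{x:\|x\|_\infty\le G,\ c^Tx<z^*\}.$$
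The sets $\{x\in C:\sigma_i(x)\ge0\}$, $1\le i\le n$, have empty intersection. By Helly's theorem there are at most $d+1$ rows such that every point of $C$ violates one of them. One of these rows has then been violated more than $k$ times, a contradiction.

Thus $z_T=z^*<\infty$. It follows that $z_t=c^Tv_t=z^*$ for all $t>T$. By Lemma 2.4, the output is feasible and has value $z^*$. □

Let $w_i^t$ denote the maximal slack of row $i$ on $D_t$, where $D_0$ is the level set given by $R_0$ and $\delta_0$. The level sets need not be nested, but rule (4) limits their total expansion.

LEMMA 4.4. *There are numbers $\lambda_t\ge1$ with $\sum_t\log\lambda_t\le2\ell T$ such that $w_i^t\le\lambda_tw_i^{t-1}$ for every row of $D_{t-1}$.*

*Proof.* For $t>T$ we have $z_t=z_{t-1}$ and $\delta_t=0$. Hence $D_t\subseteq D_{t-1}$, and $\lambda_t:=1$ will do.

For $t\le T$ put $\lambda_t:=2^{\ell+1}\delta_t/\delta_{t-1}$. By (4), $\lambda_t\ge1$. The product of these numbers telescopes, and $\delta_t\le\delta_0$ for all $t$. So the sum of their logarithms is at most $(\ell+1)T$.

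The inequality for the objective row holds because $w_0^t=\delta_t$. For the other rows, let $x\in D_t$, and let $x'$ minimize the objective over $R_{t-1}$. By (4),
$$c^Tx-z_{t-1}\le(z_t-z_{t-1})+\delta_t\le(2^\ell+1)\delta_t\le\lambda_t\delta_{t-1}.$$
Therefore $x'+(x-x')/\lambda_t$ belongs to $D_{t-1}$. Its slack in row $i$ is at least $\sigma_i(x)/\lambda_t$, so $\sigma_i(x)\le\lambda_tw_i^{t-1}$. □

THEOREM 4.5. *The number of basis updates in one run is at most $5dT\ell/\log\rho$.*

*Proof.* Since $\lambda_t\ge1$, the inequality of Lemma 4.4 also holds for the truncated values $\bar w_i$. Passing from $D_{t-1}$ to $D_t$ with $B$ fixed thus lowers the potential (3) by at most $d\log\lambda_t$. The total loss is at most $2dT\ell$.

Each update gains more than $\log\rho$. The potential stays in an interval of length $12d^2\ell$, which is at most $3dT\ell$ because $T\ge4d$. The bound follows. □

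THEOREM 4.6. *With $\log\rho=\lceil\sqrt d\,\rceil\ell$, the protocol solves* (P) *exactly and without error. The expected number of bits sent is*
$$O\!\left(sd^{5/2}\ell\log n+d^4\ell\log^3n\right),\qquad \ell=L+\lceil\log(2dn)\rceil .$$

*Proof.* A row takes $O(d\ell)$ bits. So does $z_t+\delta_t$. Indeed, $z_t$ is a vertex value. Unless $\delta_t$ is $0$ or $G^{-3}$, it is $2^{-j\ell}$ times $G^2$ or times a difference of two vertex values, for some $j\le5d$.

In each outer step a site receives $O(d\log\rho)$ bits for the slacks. Its sample count and its total weight take $O(\ell)$ bits. By Theorem 4.5, the cost per site of one run, apart from the sampled rows, is
$$O\!\left(Td\left(\frac{d\ell^2}{\log\rho}+\log\rho\right)\right). \tag{5}$$
For the stated $\rho$ this is $O(Td^{3/2}\ell)$.

The sampled rows cost $O(TMd\ell)$ bits in total. We have $T=O(d\log n)$ and $M=O(d^2\log^2n)$. By Lemma 4.1 the expected number of runs is at most 2, and correctness is Theorem 4.3. □

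At either end of the admissible range of $\rho$, expression (5) is of order $d^3\ell\log n$. The saving comes from letting the basis become exponentially inaccurate while still correcting it occasionally.

## 5. Lower bounds

Put $d':=\lfloor d/2\rfloor$. We reserve $d'$ variables and fix them by the equations
$$\tau_1=1,\qquad \tau_{j+1}=2^L\tau_j\quad(1\le j<d'). \tag{6}$$
Every integer of absolute value below $2^{d'L}$ is a combination of the $\tau_j$ with integer coefficients of absolute value below $2^L$. We may therefore use such integers as right-hand sides in rows for the remaining variables.

Let
$$\beta:=\lceil\log(4dL)\rceil,\qquad Q:=2^\beta,\qquad m:=\lceil L/\beta\rceil,$$
and let $N$ be an integer with $1\le N\le d/(500\beta)$. Then $d'\ge216N\beta$.

The coordinator has vectors $\xi^r\in\{0,1\}^{d'}$ for $0\le r<Nm$. Its rows are the equations (6) and the equations
$$x=x^0:=\sum_rQ^r\xi^r,\qquad x\in\mathbb R^{d'}.$$
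These amount to at most $2d$ inequalities.

A site has vectors $\eta^r\in\{0,1\}^{d'}$ for $0\le r<Nm$. For $i=1,\dots,N$ let $J_i:=\{(i-1)m,\dots,im-1\}$. The site holds the $N$ rows $a_i^Tx\le b_i$, where
$$a_i:=\sum_{j\in J_i}Q^{im-1-j}\eta^j,\qquad
b_i:=Q^{im-1}\Big(1+\sum_{j\in J_i}\sum_{r>j}Q^{r-j}(\eta^j)^T\xi^r\Big)-1. \tag{7}$$

LEMMA 5.1. *All these rows can be written with coefficients of absolute value at most $2^L$, and $0\le b_i<Q^{2Nm}$. The point $x^0$ satisfies the rows of the site if and only if $(\eta^r)^T\xi^r=0$ for all $r$.*

*Proof.* The entries of $a_i$ are below $2Q^{m-1}$, which is at most $2^L$ because $\beta(m-1)\le L-1$. The entries of $x^0$ are below $2Q^{Nm-1}$. Since $Q\ge4d'$,
$$0\le b_i<Q^{Nm-1}+a_i^Tx^0\le2Q^{Nm+m-1}\le Q^{2Nm}\le2^{d'L}.$$
This proves the first statement.

Expanding $a_i^Tx^0$ and using (7), we obtain
$$\frac{a_i^Tx^0-(b_i+1)}{Q^{im-1}}=-1+\sum_{j\in J_i}(\eta^j)^T\xi^j+\sum_{j\in J_i}\sum_{r<j}Q^{r-j}(\eta^j)^T\xi^r .$$
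The double sum is nonnegative and at most $md'/(Q-1)<1$. So the right side is negative exactly when the first sum vanishes. By integrality, this happens exactly when $a_i^Tx^0\le b_i$. □

We need one fact about two-party protocols, which is essentially from [6]. Let $\mu$ be the uniform distribution on $\{(0,0),(0,1),(1,0)\}$.

LEMMA 5.2. *Suppose that a two-party protocol computes the conjunction of two bits $X,Y$ with error at most $1/3$ on each of the four inputs. Let $Z$ consist of its shared random choices, its messages, and its answer. If $(X,Y)$ has distribution $\mu$, then*
$$I(Z;X\mid Y)+I(Z;Y\mid X)\ge\frac1{54}.$$

*Proof.* Let $P_{xy}$ be the distribution of $Z$ on input $(x,y)$. Let $\mathsf h(P,P'):=\|\sqrt P-\sqrt{P'}\|_2/\sqrt2$ be the Hellinger distance. We use two standard inequalities [6]. The total variation distance is at most $\sqrt2\,\mathsf h$. If a uniform bit selects between $P$ and $P'$, then its mutual information with the resulting sample is at least $\mathsf h(P,P')^2$.

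Correctness and the first inequality give $\mathsf h(P_{00},P_{11})^2\ge1/18$. The probability of each value of $Z$ is a function of $x$ times a function of $y$. Hence $P_{00}P_{11}=P_{01}P_{10}$ pointwise, and $\mathsf h(P_{00},P_{11})=\mathsf h(P_{01},P_{10})$. The triangle inequality yields
$$\mathsf h(P_{00},P_{10})^2+\mathsf h(P_{00},P_{01})^2\ge\frac1{36}.$$
Under $\mu$ each bit is zero with probability $2/3$, and the other bit is then uniform. The second inequality completes the proof. □

THEOREM 5.3. *Let $\beta=\lceil\log(4dL)\rceil$ and $1\le N\le d/(500\beta)$. Consider instances in which each site holds $N$ rows and the coordinator holds at most $2d$. Every protocol that decides their feasibility with error at most $1/3$ sends*
$$\Omega\big(sNd\,\lceil L/\beta\rceil\big)$$
*bits in expectation on some instance. In particular, if $d\ge500\beta$, then $\Omega(sd^2L/\beta^2)$ bits are necessary.*

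*Proof.* Concatenate $\xi^0,\xi^1,\dots$ into one string $\xi=(\xi_1,\dots,\xi_K)$ of length $K:=Nmd'$, and do the same for $\eta$. The essential property of (7) is the following.

> (∗) The vector $b=(b_1,\dots,b_N)$ is a constant vector plus a linear combination of products $\eta_p\xi_{p'}$ with $p<p'$.

*A distribution on feasible instances.* Let the bits of $\xi$ be independent, each equal to 1 with probability $1/3$. Given $\xi$, generate the strings of the sites independently: set $\eta_p=0$ if $\xi_p=1$, and otherwise let $\eta_p$ be an independent uniform bit. For each site, the pairs $(\xi_p,\eta_p)$ are then independent with distribution $\mu$.

Fix a site, with string $\eta$ and right-hand side $b$. Let $\Pi$ consist of the bits on its channel and the answer of the coordinator. Let $\omega$ denote the shared random bits. We shall show that $H(\Pi)\ge K/216$.

*A protocol for one position.* Fix $p$. Alice is given a bit $\xi_p$, and Bob is given a bit $\eta_p$. They proceed as follows.

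1. They draw $W:=(\eta_{<p},\xi_{>p},\omega)$ by shared randomness.
2. Alice privately draws $\xi_{<p}$ given $\eta_{<p}$. She now knows $\xi$, and she privately generates the inputs of all other sites given $\xi$.
3. Bob privately draws $\eta_{>p}$ given $\xi_{>p}$. He now knows $\eta$.
4. Write $b=b'+b''$, where $b'$ collects the terms in (∗) whose $\eta$-index is below $p$. Alice knows $b'$ and sends it. Every remaining product has $\xi$-index above $p$, so Bob knows $b''$.
5. Bob now knows the rows of the site, and he simulates it. Alice simulates everyone else and announces the answer.

By Lemma 5.1, the instance is infeasible exactly when $\xi_p=\eta_p=1$. So Lemma 5.2 applies, with $Z=(W,b',\Pi)$. If $(\xi_p,\eta_p)$ has distribution $\mu$, then the simulated instance has the distribution described above, and $W$ is independent of this pair. Consequently,
$$I(b',\Pi;\xi_p\mid\eta_p,W)+I(b',\Pi;\eta_p\mid\xi_p,W)\ge\frac1{54}. \tag{8}$$

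*Summation over the positions.* If $X$ and $Y$ are independent given $C$, then $I(Z;X\mid C)\le I(Z;X\mid C,Y)$.

In the first term of (8) we may therefore add $\eta_{>p}$ to the conditioning. This determines $b''$, so $b'$ can be replaced by $b$. In the second term we may add $\xi_{<p}$ to the conditioning, which determines $b'$. We obtain
$$I(b,\Pi;\xi_p\mid\eta,\xi_{>p},\omega)+I(\Pi;\eta_p\mid\xi,\eta_{<p},\omega)\ge\frac1{54}.$$
Summing over $p$ by the chain rule gives
$$\frac K{54}\le I(b,\Pi;\xi\mid\eta,\omega)+I(\Pi;\eta\mid\xi,\omega)\le H(b)+2H(\Pi).$$
By Lemma 5.1 and $d'\ge216N\beta$, we have $H(b)\le2N^2m\beta\le K/108$. Hence $H(\Pi)\ge K/216$.

If the channel carries $E$ bits in expectation, then $H(\Pi)\le2E+2$, because a string of length $j$ has a prefix-free encoding of length $2j+1$. Since $K\ge d'\ge216\beta$ and $\beta\ge11$, it follows that $E=\Omega(K)$. This holds for every site under the same distribution, so the expected total cost is $\Omega(sK)$. The last assertion follows with $N=\lfloor d/(500\beta)\rfloor$. □

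If the coordinator is not allowed to hold rows, they can be placed at one additional site.

We next show that the exponent $5/2$ cannot be lowered merely by a better general method for describing points of successive polytopes. This statement concerns that description problem only. It is not a lower bound for all protocols.

PROPOSITION 5.4. *An encoder is shown at most $d$ nonempty nested polytopes in $\mathbb R^d$, one at a time, with coefficients as in* (P). *After each one it sends a self-delimiting message. A decoder that sees only the messages must then produce a point of that polytope. For large $d$, every deterministic scheme sends $\Omega(d^{5/2}L)$ bits on some sequence.*

*Proof.* Put $q:=2^L$, $h:=\lfloor\sqrt d/10\rfloor$, and $r_e:=q^{10h(h-e)}$. Besides the variables in (6), we use $x\in\mathbb R^{\lfloor d/4\rfloor}$ and $y_{ij}$, $1\le i,j\le h$. All other variables are fixed at zero.

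There are $h$ phases. In phase $e\in\{1,\dots,h\}$ we measure $(x,y)$ from an integer center, which is initially the origin. For $e>1$, the previous polytope will contain the cube of radius $r_{e-1}$ about this center.

Put $\theta:=q^{2h}r_e$ and $\Lambda:=q^{5h}\theta$. Choose arbitrary vectors $u_{ij}$ with entries in $\{0,\dots,q-1\}$, and present the polytope
$$-\theta\le y_{i1}\le\Lambda+\theta,\qquad |y_{i,j+1}-qy_{ij}|\le\theta,\qquad \Big\|x-\sum_{i,j}u_{ij}y_{ij}\Big\|_\infty\le\theta .$$
Let $\hat y:=(y_{11},\dots,y_{h1})$, and let $U$ be the matrix with columns $\sum_jq^{j-1}u_{ij}$. On this polytope $|y_{ij}-q^{j-1}y_{i1}|\le q^{j-1}\theta$, and so
$$\|x-U\hat y\|_\infty\le q^{3h}\theta. \tag{9}$$
All coordinates are at most $q^{3h}\Lambda=r_{e-1}$ in absolute value. Thus the polytope lies in the previous one.

After the $i$th point of the phase, $1\le i\le h$, add the condition $|y_{i1}-\gamma_i|\le\theta$. Here $\gamma_i\in\{0,\Lambda\}$ is an endpoint farthest from the coordinate $y_{i1}$ of that point.

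The phase consists of $h+1$ polytopes. The last one contains the cube of radius $r_e$ about the integer point given by $y_{ij}=q^{j-1}\gamma_i$ and $x=U\gamma$, since every normal has $l_1$ norm at most $q^{2h}$. This point is the next center. All right-hand sides are below $q^{12h^2}\le q^{d'}$ in absolute value, so (6) can express them.

Let $\Delta_i$ be the change in $\hat y$ from point $i$ to point $i+1$ of a phase. Its $i$th entry has absolute value at least $\Lambda/3$, and its earlier entries have absolute value at most $2\theta$. Suppose that two different matrices $U,U'$ lead to the same points. Let $i$ be the last column in which they differ. Then
$$\|(U-U')\Delta_i\|_\infty\ge\Lambda/3-2hq^h\theta>4q^{3h}\theta,$$
which contradicts (9).

So the messages determine $U$, and hence all $u_{ij}$, in every phase. There are $q^{h^3\lfloor d/4\rfloor}$ possible choices of these vectors, and one of them requires $\Omega(h^3dL)$ bits. □

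Theorems 4.6 and 5.3 combine as follows.

COROLLARY 5.5. *Let $d\ge500\lceil\log(4dL)\rceil$, and consider bounded-error randomized protocols for the exact solution of* (P).

- *If each site holds at most $d$ rows and the coordinator at most $2d$, then the communication complexity is $\tilde\Theta(sd^2L)$. It is attained by sending all rows to the coordinator.*
- *If there are at most $n$ rows in total, where $n\ge(s+2)d$ and $s\ge d^{3/2}$, then the communication complexity is $\tilde\Omega(sd^2L)$ and $\tilde O(sd^{5/2}L)$.*

## REFERENCES

[1] K. M. Anstreicher (1990), *A standard form variant, and safeguarded linesearch, for the modified Karmarkar algorithm*, Math. Programming, 47, pp. 337–351.

[2] K. M. Anstreicher (1999), *Linear programming in $O([n^3/\ln n]L)$ operations*, SIAM J. Optim., 9, pp. 803–812.

[3] S. Assadi, N. Karpov, and Q. Zhang (2019), *Distributed and streaming linear programming in low dimensions*, in Proc. ACM Symposium on Principles of Database Systems.

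[4] B. Awerbuch and R. Kleinberg (2008), *Online linear optimization and adaptive routing*, J. Comput. System Sci., 74, pp. 97–114.

[5] B. Barak, M. Braverman, X. Chen, and A. Rao (2013), *How to compress interactive communication*, SIAM J. Comput., 42, pp. 1327–1363.

[6] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar (2004), *An information statistics approach to data stream and communication complexity*, J. Comput. System Sci., 68, pp. 702–732.

[7] K. L. Clarkson (1995), *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM, 42, pp. 488–499.

[8] M. B. Cohen, Y. T. Lee, and Z. Song (2021), *Solving linear programs in the current matrix multiplication time*, J. ACM, 68, article 3.

[9] D. den Hertog, C. Roos, and J.-Ph. Vial (1992), *A complexity reduction for the long-step path-following algorithm for linear programming*, SIAM J. Optim., 2, pp. 71–87.

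[10] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye (2024), *Improving the bit complexity of communication for distributed convex optimization*, in Proc. ACM Symposium on Theory of Computing.

[11] D. Kane, R. Livni, S. Moran, and A. Yehudayoff (2019), *On communication complexity of classification problems*, in Proc. Conference on Learning Theory.

[12] N. Karmarkar (1984), *A new polynomial-time algorithm for linear programming*, Combinatorica, 4, pp. 373–395.

[13] D. E. Knuth (1985), *Semi-optimal bases for linear dependencies*, Linear and Multilinear Algebra, 17, pp. 1–4.

[14] C. Lemaréchal, A. Nemirovskii, and Yu. Nesterov (1995), *New variants of bundle methods*, Math. Programming, 69, pp. 111–147.

[15] J. M. Phillips, E. Verbin, and Q. Zhang (2016), *Lower bounds for number-in-hand multiparty communication complexity, made easy*, SIAM J. Comput., 45, pp. 174–196.

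[16] S. S. Vempala, R. Wang, and D. P. Woodruff (2020), *The communication complexity of optimization*, in Proc. ACM–SIAM Symposium on Discrete Algorithms.

[17] *Solving linear programs in truly matrix multiplication time* (2026), preprint, arXiv:2612.24403.
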